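# Fortifying Tree Networks with Perturbed Customer Weights in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Keşrit, Çavdar and Geunes model the fortification of a distribution network as a continuous, nonlinear knapsack problem with precedence constraints. They show that it is $\mathcal{NP}$-hard on trees and propose a heuristic. We ask whether this hardness survives a small random error in the customer weights, and we show that it does not. Suppose that the $n$ weights are independent, with densities bounded by $\phi$. For every tree, all costs and budgets, and every S-shaped severity distribution with bounded density, we find a plan guaranteed to be within $\epsilon$ of the global optimum in expected time polynomial in $n$, $\phi$ and $\log(1/\epsilon)$. The result also allows multimodal and node-dependent return functions. To our knowledge, it is new even without precedence constraints. The proof combines an isolation bound for continuous feasible sets with an approximation scheme whose effort depends on the nonlinearity of the objective and not on its range.

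## 1 Introduction

Hardening a power, water or gas network before a storm is a budgeting problem with two complications. Protection bought for a node is useful only if the nodes upstream also survive. In addition, the return on protection is often S-shaped, so that a small investment achieves little while a moderate one achieves a great deal. Keşrit et al. (2025) capture both features in a model that assigns a continuous fortification level to each node of a tree and maximizes the expected number of customers who retain service.

They give two reasons for using a heuristic on general trees. The problem is $\mathcal{NP}$-hard, and the global solver BARON exhausted a one-hour limit on every one of their random instances with 100 nodes. These two observations concern very different inputs. The hardness proof sets each customer weight exactly equal to the corresponding cost, whereas the experiments draw the weights at random. This suggests a question: *does the problem remain hard when the customer weights contain a little randomness?*

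For binary problems, smoothed analysis answers such questions through the gap between the best and second-best solutions. A continuous problem has no such gap. Discretizing the levels and applying the known theorems gives a running time polynomial in $1/\epsilon$, which can be achieved without any randomness. We seek a running time polynomial in $\log(1/\epsilon)$, the standard that Keşrit et al. use for their polynomially solvable cases.

We meet this standard, in expectation, on all trees. The argument has three parts. First, a volume argument limits the expected number of separated boxes that contain a near-optimal solution. Second, the lattice structure of the precedence constraints allows us to optimize over a box with an error far smaller than the nonlinearity of the objective on that box. Third, we construct boxes that follow the curvature of the severity distribution, so that the first two bounds fit together at every scale.

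Section 2 reviews related work. Section 3 states the problem and the main theorem, and gives the isolation bound. Section 4 treats a single box, and Section 5 presents the algorithm for general trees. Section 6 concludes.

## 2 Literature Review

Our result connects work on knapsack problems with S-shaped returns (Section 2.1) to the smoothed analysis of algorithms (Section 2.2).

### 2.1 Fortification and Knapsack Problems with S-Curves

Ağralı and Geunes (2009) show that the continuous knapsack problem with nonidentical S-curves is $\mathcal{NP}$-hard. Srivastava and Bullo (2014) give constant-factor approximations for problems of this kind. Udell and Boyd (2013) propose a branch-and-bound method based on concave envelopes, which performs well empirically but has no polynomial guarantee. For binary variables with tree precedence constraints, Johnson and Niemi (1983) develop dynamic programs and approximation schemes. Their running times are polynomial in $1/\epsilon$, as are those of recent schemes for the ordinary knapsack problem (e.g., Chen et al., 2026).

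Keşrit et al. (2025) combine S-curves with tree precedence constraints. They also propose an algorithm for series systems, which we do not use. It relies on their Lemma 2, which permits only one level strictly between the mode and 1, and that lemma does not hold as stated. Take two nodes in series with unit costs, weights $(2,1)$, budget $5/4$, and the triangular distribution with mode $1/4$. The plan $(3/4,1/2)$ uniquely solves the concave envelope relaxation. The envelope is exact on $[1/2,1]$, so this plan is also the unique optimum of the original problem.

### 2.2 Smoothed Analysis

Smoothed analysis was introduced by Spielman and Teng (2004). Beier and Vöcking (2004) solve the binary knapsack problem with random profits in expected polynomial time. Beier and Vöcking (2006) relate smoothed tractability of binary problems to pseudopolynomial solvability, and Röglin and Teng (2009) obtain expected polynomial time in that setting. These results are the closest predecessors of ours. Their extensions to integer variables (Röglin and Vöcking, 2007; Beier et al., 2023) depend polynomially on the number of values a variable can take. Kelner and Nikolova (2007) study low-rank quasi-concave minimization, where an optimum lies at a vertex. In our problem, an optimal plan can have all of its levels fractional and distinct.

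Several of our tools have earlier sources. The translation argument behind Proposition 2 is related to Ta-Shma's (2015) proof of the isolation lemma of Mulmuley et al. (1987). Work on the cluster problem in global optimization shows the value of second-order bounds with small constants near a nondegenerate optimum (Du and Kearfott, 1994; Wechsung et al., 2014). We also use reduced costs in the spirit of Balas and Zemel (1980), lattice arguments as in Topkis (1978), a decomposition of the type introduced by Whitney (1934), and shifted grids (Hochbaum and Maass, 1985; Chan, 1998).

## 3 Problem Definition and Model Properties

Section 3.1 states the problem and our main result. Section 3.2 gives a piecewise-linear reformulation, and Section 3.3 bounds the spread of near-optimal solutions. All proofs appear in the Appendix.

### 3.1 Problem Formulation

The network is a tree on $N=\{1,\dots,n\}$ with source node 1. Node $i$ has customer weight $w_i\in[0,1]$ and unit fortification cost $c_i\ge0$. A *plan* $x$ assigns a fortification level to each node. Table 1 summarizes the notation.

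**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\pi(i)$, $\sigma(i)$ | Immediate predecessor and set of immediate successors of node $i$ |
| $B$ | Budget, $B\ge 0$ |
| $F_i$ | Return function of node $i$ |
| $m$ | Bound on the number of convex or concave pieces of each $F_i$ |
| $K$ | Lipschitz constant of the $F_i$ |
| $\phi$ | Bound on the densities of the weights |
| $\epsilon$ | Optimality tolerance, $0<\epsilon\le 1/2$ |

The problem is

$$
\begin{aligned}
[KP_F]\qquad \text{Maximize}\quad & v(x)=\sum_{i=1}^n w_iF_i(x_i)\\
\text{Subject to:}\quad & c\cdot x\le B,\\
& x_i\le x_{\pi(i)}, && i\in N\setminus\{1\},\\
& 0\le x_i\le 1, && i\in N.
\end{aligned}
$$

In the model of Keşrit et al., every $F_i$ equals the distribution function of the disturbance severity. We allow the $F_i$ to differ. A star with a cost-free source then gives the S-curve knapsack problem without precedence constraints.

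**Assumption 1.** Each $F_i$ is nondecreasing and $K$-Lipschitz, with $F_i(0)=0$ and $F_i(1)=1$. We are given a division of $[0,1]$ into at most $m$ intervals, on each of which $F_i$ is convex or concave.

**Assumption 2.** The weights are independent random variables in $[0,1]$, each with a density bounded by $\phi$. All other data are fixed arbitrarily before the weights are drawn.

An S-curve with bounded density satisfies Assumption 1 with $m=2$. Assumption 2 allows an adversary to confine each weight to an interval of length $1/\phi$. We count arithmetic operations, comparisons and evaluations of the $F_i$ as single operations. Section 5.2 comments on bit complexity.

**Theorem 1.** *Under Assumption 1, there is a deterministic algorithm that, given an instance of $[KP_F]$ and the parameters $\phi$ and $\epsilon$, returns a feasible plan whose value is within $\epsilon$ of the global optimum. This guarantee holds for every $w\in[0,1]^n$. Under Assumption 2, the expected number of operations is bounded by a polynomial in*

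$$n,\qquad m,\qquad \phi,\qquad \log(K/\epsilon).$$

The bound does not depend on the costs, the budget or the shape of the tree. It requires no bound on second derivatives and no nondegeneracy condition. The next result shows that the dependence on $\phi$ cannot be made logarithmic, and that some restriction on the precedence graph is necessary.

**Proposition 1.** *Consider Turing machine algorithms that can request bits of the weights and always return a feasible plan within $\epsilon$ of the optimum. Unless $\mathcal{NP}=\mathcal{ZPP}$, the following statements hold under Assumption 2.*

*(a) No such algorithm has expected running time polynomial in the input length, $\log\phi$ and $\log(1/\epsilon)$, even on stars under the triangular distribution with mode $1/4$.*

*(b) If arbitrary acyclic precedence graphs are allowed, no such algorithm has expected running time polynomial in the input length, $\phi$ and $1/\epsilon$, even with a common convex return function.*

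### 3.2 Reformulation

Let $M$ be the least power of two with $M\ge4n(K+1)/\epsilon$. Let $\hat F_i$ interpolate $F_i$ linearly at the multiples of $1/M$, and define

$$G_i(y)=\Big(1-\frac1M\Big)\hat F_i(y)+\frac yM,\qquad g(x)=\sum_{i=1}^n w_iG_i(x_i).$$

Each $G_i$ is an increasing bijection of $[0,1]$ with slopes $s_{i1},\dots,s_{iM}\in[1/M,M]$. The algorithm never lists these pieces.

For an interval $J\subseteq[0,1]$ of positive length $|J|$, let $s_i^-(J)$ and $s_i^+(J)$ be the smallest and largest slopes of $G_i$ in the interior of $G_i^{-1}(J)$. Define

$$\chi_i(J)=1-\frac{s_i^-(J)}{s_i^+(J)}\in[0,1).$$

This quantity cannot decrease when $J$ is enlarged. We call $J$ *$\theta$-flat* for node $i$ if $|J|\chi_i(J)\le\theta$. Single points are also regarded as $\theta$-flat.

**Lemma 1.** *A plan within $\epsilon/2$ of optimal for $g$ is within $\epsilon$ of optimal for $v$. Each of $G_i$, $G_i^{-1}$ and $\chi_i$ can be evaluated in $O(m+\log M)$ operations. Moreover,*

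$$\sum_{j=1}^{M-1}\Big|\ln\frac{s_{i,j+1}}{s_{ij}}\Big|\le\Lambda:=8m\log_2M. \tag{1}$$

We work with $g$ from now on. The *service vector* of a plan $x$ is $z=(G_1(x_1),\dots,G_n(x_n))$. The service vectors of feasible plans form a nonempty compact set $Z$ that does not depend on $w$. The problem is to maximize $w\cdot z$ over $Z$, and we write $g^*$ for its optimal value. A point $z\in Z$ is *$\eta$-optimal* if $w\cdot z\ge g^*-\eta$.

### 3.3 Isolation of Near-Optimal Solutions

A *cell system* $\mathcal C$ is a finite family of pairwise disjoint closed subintervals of $[0,1]$, called *cells*. A cell may be a single point. If the gaps between consecutive cells have lengths $d_1,d_2,\dots$, we define

$$R(\mathcal C)=\sum_j\frac1{d_j}.$$

**Proposition 2.** *Let $\mathcal C_1,\dots,\mathcal C_n$ be cell systems that do not depend on $w$, and let $\eta>0$. Under Assumption 2, the expected number of boxes $C_1\times\dots\times C_n$, with $C_i\in\mathcal C_i$, that contain an $\eta$-optimal point is at most*

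$$\prod_{i=1}^n\big(1+2\phi\,\eta\,R(\mathcal C_i)\big).$$

The proof applies to any fixed nonempty compact set $Z\subseteq[0,1]^n$. If the cells and gaps have length about $h$, then $R(\mathcal C_i)$ has order $h^{-2}$. Thus only a constant number of boxes are near-optimal in expectation once $\eta$ has order $h^2/(n\phi)$. To exploit this fact, we must optimize over a box of side $h$ with an error well below $h^2$.

## 4 A Tractable Special Case: Flat Boxes

Fix a closed box $P=J_1\times\dots\times J_n$ whose sides are $\theta$-flat, and a tolerance $0<\delta\le\min\{\theta,1\}$. Let $X(P)$ be the set of feasible plans whose service vectors lie in $P$. Write $[l_i,u_i]=G_i^{-1}(J_i)$ and

$$D=\{x:\ l\le x\le u,\ \ x_i\le x_{\pi(i)}\text{ for } i\ne1\}.$$

Then $X(P)=\{x\in D:c\cdot x\le B\}$. The polytope $D$ is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$.

Set $a_i=w_is_i^-(J_i)$, or $a_i=0$ if $J_i$ is a point, and let

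$$r_i(y)=w_i\big(G_i(y)-G_i(l_i)\big)-a_i(y-l_i),\qquad l_i\le y\le u_i.$$

Because we subtract the *smallest* slope, $r_i$ is nondecreasing. Because $u_i-l_i\ge|J_i|/s_i^+(J_i)$, we also have $0\le r_i\le\theta$. Hence, on $D$,

$$g(x)=b+a\cdot x+r(x),\qquad r(x)=\sum_i r_i(x_i)\in[0,n\theta],$$

where $b$ is a constant. The term $a\cdot x$ can vary by far more than $\theta$, so a dynamic program over rounded values of $g$ would be too large. We handle this term with a multiplier for the budget.

**Lemma 2.** *Given $l$, $u$ and $a$, a number of operations polynomial in $n$ suffices either to determine that $X(P)$ is empty or to find $\alpha\ge0$ and $x^0\in X(P)$ such that $\alpha(B-c\cdot x^0)=0$ and $x^0$ maximizes*

$$L(x)=b+a\cdot x+\alpha(B-c\cdot x)$$

*over $D$.*

Suppose that $X(P)\neq\emptyset$. Define

$$H(x)=L(x)+r(x)=g(x)+\alpha(B-c\cdot x),\qquad H^*=\max_{X(P)}H.$$

Dropping the budget constraint raises the maximum of $H$ by at most $n\theta$, since

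$$L(x^0)\le H^*\le\max_DH\le L(x^0)+n\theta. \tag{2}$$

The function $H$ gives credit for unspent budget. The key observation is that this credit can always be converted into actual value, even though the problem is not convex.

**Lemma 3.** *Every $x\in X(P)$ satisfies $g(x)\le H(x)$. From any such $x$, we can compute in $O(n)$ operations a plan $x'\in X(P)$ with $g(x')\ge H(x)$.*

It therefore suffices to maximize $H$ over $X(P)$. For this purpose, a short list of levels is enough. Let $q=\lceil3n\theta/\delta\rceil$.

**Lemma 4.** *We can construct a set $\Gamma$ of $O(nq^2\log(nM/\delta))$ levels such that some $x\in X(P)\cap\Gamma^n$ satisfies $H(x)\ge H^*-2\delta/3$.*

By (2), a dynamic program over these levels only needs to record shortfalls of size $O(n\theta)$ from the maximum of $H$ without the budget constraint. This gives the following result.

**Proposition 3.** *There is a Box Procedure that either reports that $X(P)$ is empty or returns $x\in X(P)$ with*

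$$g(x)\ge\max_{X(P)}g-\delta.$$

*For every $w\in[0,1]^n$, it uses a number of operations polynomial in $n$, $m$, $\theta/\delta$ and $\log(M/\delta)$.*

Taking $P=[0,1]^n$ and $\theta=1$ gives a worst-case approximation scheme that is polynomial in $1/\epsilon$. For Theorem 1, we let $\theta$ and $\delta$ decrease together while their ratio stays fixed.

## 5 Solution Method for General Trees

### 5.1 Construction of the Cells

Proposition 3 requires flat cells, while Proposition 2 requires that there be few short gaps. Cells of equal length may fail to meet both requirements, because the slope of $G_i$ can change abruptly. We therefore use short cells only where they are needed.

Fix a node $i$ and a stage $k\ge1$. For a closed dyadic interval $I\subseteq[0,1]$, let $I^+$ be the concentric interval of three times its length, intersected with $[0,1]$. We say that $I$ is *accepted* at stage $k$ if

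$$|I|\,\chi_i(I^+)\le2^{-k}.$$

Every dyadic interval of length at most $2^{-k}$ is accepted. The maximal accepted intervals, which we call *tiles*, therefore cover $[0,1]$ and have disjoint interiors.

Divide each tile into $n+1$ equal parts, numbered $0,\dots,n$. For a *shift* $p\in\{0,\dots,n\}$, delete the open interior of part $p$ from every tile. The components of what remains of $[0,1]$ form the cell system $\mathcal C_i(k,p)$. We also set $\mathcal C_i(0,p)=\{[0,1]\}$. None of these systems depends on $w$.

**Lemma 5.** *For every $k\ge0$, the cell systems have the following properties.*

*(i) Each cell of $\mathcal C_i(k,p)$ is $(3\cdot2^{-k})$-flat for node $i$.*

*(ii) $R(\mathcal C_i(k,p))\le26\,n\,k\,\Lambda\,2^k$.*

*(iii) For each $z\in[0,1]^n$, there is a single shift $p$ such that every $z_i$ lies in a cell of $\mathcal C_i(k,p)$.*

*(iv) Each cell of $\mathcal C_i(k,p')$ meets at most five cells of $\mathcal C_i(k+1,p)$. These can be found using $O(k+1)$ evaluations of $\chi_i$.*

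### 5.2 The Box Refinement Algorithm

Set

$$T=\lceil\log_2(1/\epsilon)\rceil,\qquad A=156\,n^2\phi\Lambda T,\qquad \delta_k=\frac{2^{-k}}{A}.$$

The algorithm maintains lists $\mathcal B_k$ of boxes, each box labeled with a shift. The list $\mathcal B_0$ contains only $[0,1]^n$, with shift 0. Stage $k=1,\dots,T$ consists of two steps.

1. **Bound.** Run the Box Procedure with tolerance $\delta_k$ on every box in $\mathcal B_{k-1}$. Let $x^k$ be the best plan found.

2. **Refine.** For each $P\in\mathcal B_{k-1}$ and each shift $p$, carry out a depth-first search. At depth $i$, try each cell $C_i\in\mathcal C_i(k,p)$ that meets the $i$th side of $P$, and run the Box Procedure with tolerance $\delta_k$ on
$$P\cap\big(C_1\times\dots\times C_i\times[0,1]^{n-i}\big). \tag{3}$$
The choice *survives* if the procedure returns a plan of value at least $g(x^k)-\delta_k$. Only surviving choices are extended. When a choice survives at depth $n$, add $C_1\times\dots\times C_n$ to $\mathcal B_k$ with label $p$, omitting duplicates.

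The output is $x^T$. By Lemma 5(i), every call in stage $k$ can use $\theta=6\cdot2^{-k}$. Hence $\theta/\delta_k=6A$ at every stage.

**Proposition 4.** *For every $w\in[0,1]^n$, the output satisfies $g(x^T)\ge g^*-\delta_T$. Under Assumption 2, each list $\mathcal B_k$ has expected size at most $e(n+1)$, and the expected total number of calls to the Box Procedure is $O(n^3T)$.*

Theorem 1 follows from Lemma 1 and Propositions 3 and 4. In the test instances of Keşrit et al., the severity is triangular and the weights are uniform on $[1,10]$. After the weights are divided by 10, this gives $m=2$, $K=2$ and $\phi=10/9$.

**Corollary 1.** *Suppose that the severity is triangular and that the weights are independent and continuously uniform on $[1,10]$. For every tree, cost vector, budget and mode, $[KP_F]$ can be solved within tolerance $\epsilon$ in an expected number of operations polynomial in $n$ and $\log(1/\epsilon)$.*

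For rational costs and budgets and piecewise-polynomial $F_i$ with rational data, the algorithm also has polynomial expected bit complexity. We first truncate each weight with error at most $\delta_T/n$. A point that is $\eta$-optimal for the truncated weights is $(\eta+\delta_T)$-optimal for the true weights, so Proposition 4 holds with $2\delta_T$ and $e^{3/2}$ in place of $\delta_T$ and $e$. The endpoints of the boxes have $O(T+\log n)$ bits, and each call to the Box Procedure creates only numbers of polynomial length.

## 6 Conclusion

The hardness of fortifying a tree network depends on precisely chosen customer weights. A random perturbation of inverse-polynomial size makes the problem solvable, to any number of digits, in expected polynomial time. This holds for all S-curves with bounded density, and more generally for return functions with polynomially many convex and concave pieces.

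The polynomial we obtain has high degree, and we have not tested the algorithm computationally. We therefore make no claim that it competes with the heuristic of Keşrit et al. on instances of practical size. A faster Box Procedure would be the natural next step. It also remains open whether the result holds when only the costs are perturbed, or when there are several budget constraints, in which case the proof of Lemma 3 does not apply.

## A Appendix: Proofs

### A.1 Proposition 1

Both reductions perturb a deterministic instance. Take $\phi$ to be a power of two, and replace each $w_i$ by an independent uniform point of a dyadic subinterval of $[0,1]$ that has length $1/\phi$ and contains $w_i$. This changes the value of any plan by at most $n/\phi$. The returned plan is therefore always within $\epsilon+2n/\phi$ of optimal for the original weights.

(a) We adapt the Subset Sum reduction of Keşrit et al. (2025) to the triangular distribution. Let the positive integers $t_i$ have sum $S$, and let $t$ be the integer target. Give the source zero cost and zero weight, give leaf $i$ the data $c_i=w_i=t_i/S$, and set $B=t/(2S)$.

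The distribution function is $F(y)=4y^2$ on $[0,1/4]$ and $F(y)=1-\frac43(1-y)^2$ on $[1/4,1]$. Let $\Delta(y)$ be the distance from $y$ to $\{0,1/2\}$. A direct calculation gives

$$F(y)\le\tfrac43y-\tfrac43\Delta(y)^2,$$

with equality at $0$ and $1/2$. If some subset sums to $t$, the optimum is therefore $\frac43B$.

Suppose that no subset sums to $t$, and let $x$ be feasible. Rounding its leaf levels to $\{0,1/2\}$ gives a cost that differs from $B$ by at least $1/(2S)$. Hence either $B-c\cdot x\ge1/(4S)$ or $\sum_ic_i\Delta(x_i)\ge1/(4S)$. Since $\sum_ic_i=1$, the Cauchy–Schwarz inequality yields

$$\tfrac43B-v(x)\ge\tfrac43\Big(B-c\cdot x+\sum_ic_i\Delta(x_i)^2\Big)\ge\frac1{12S^2}.$$

Take $\epsilon=1/(100S^2)$ and the least power of two $\phi\ge100nS^2$. The value of the returned plan then distinguishes the two cases without error.

(b) We use the standard Clique reduction for precedence-constrained knapsack problems (see Johnson and Niemi, 1983). Given a graph and an integer $k$, create a node of cost 1 and weight 0 for each vertex. For each edge, create a node of cost 0 and weight 1 that is preceded by both of its endpoints. Set $B=k$ and $F(y)=\max\{0,(k+1)y-k\}$.

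An edge node has positive return only if both endpoints have levels above $k/(k+1)$, and at most $k$ vertex nodes can have such levels. The optimum is therefore the largest number of edges spanned by $k$ vertices. This is an integer, so $\epsilon=1/4$ and the least power of two $\phi\ge10n$ determine it without error. ∎

### A.2 Lemma 1

We have $|G_i-F_i|\le(K+1)/M$, so $|g-v|\le\epsilon/4$. This proves the first claim.

The slopes $s_{ij}$ are monotone along the grid intervals contained in any one convex or concave piece of $F_i$. At most $m-1$ grid intervals are not contained in a single piece. The slope sequence thus consists of at most $2m-1$ monotone runs, whose endpoints we locate once at the start. Each run, and each step between consecutive runs, contributes at most $2\ln M$ to (1). This proves (1).

Binary search over the grid evaluates $G_i$ and $G_i^{-1}$. The extreme slopes over an interval occur at its ends or at the ends of runs, which gives the bound for evaluating $\chi_i$. ∎

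### A.3 Proposition 2

Write $w_i=Q_i(\xi_i)$, where $Q_i$ is the quantile function of $w_i$ and $\xi$ is uniform on $(0,1)^n$. The distribution function of $w_i$ is $\phi$-Lipschitz, so

$$Q_i(t)-Q_i(t')\ge(t-t')/\phi\qquad\text{for }t\ge t'. \tag{4}$$

Number the cells of $\mathcal C_i$ from left to right as $0,1,2,\dots$, and let $d_{ij}$ be the length of the gap between cells $j-1$ and $j$. A box is then specified by an index vector $\mathbf k$. Let $E_{\mathbf k}$ be the set of all $\xi$ for which this box contains an $\eta$-optimal point. It is measurable because, by compactness, the corresponding set of weight vectors is closed. The expectation we seek equals $\sum_{\mathbf k}\operatorname{vol}(E_{\mathbf k})$.

Fix $\eta'>\eta$ and define the vector $\tau(\mathbf k)$ by

$$\tau_i(\mathbf k)=2\phi\eta'\sum_{j=1}^{k_i}\frac1{d_{ij}}.$$

We claim that the translates $E_{\mathbf k}+\tau(\mathbf k)$ are pairwise disjoint. Suppose instead that $\xi+\tau(\mathbf k)=\xi'+\tau(\mathbf k')$, where $\xi\in E_{\mathbf k}$, $\xi'\in E_{\mathbf k'}$ and $\mathbf k\ne\mathbf k'$. Let $w,w'$ be the corresponding weight vectors, and let $z,z'$ be $\eta$-optimal points for them in the respective boxes. Adding the inequalities $w\cdot z\ge w\cdot z'-\eta$ and $w'\cdot z'\ge w'\cdot z-\eta$ gives

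$$\sum_i(w_i-w_i')(z_i'-z_i)\le2\eta. \tag{5}$$

If $k_i=k_i'$, then $\xi_i=\xi_i'$, and term $i$ vanishes. If $k_i<k_i'$, let $d$ be the length of any gap between the two cells. Then $z_i'-z_i\ge d$ and $\xi_i-\xi_i'\ge2\phi\eta'/d$. By (4), term $i$ is at least $2\eta'$. The case $k_i>k_i'$ is symmetric. At least one index differs, so (5) fails. This proves the claim.

All of the translates lie in $\prod_i[0,\,1+2\phi\eta'R(\mathcal C_i)]$. Comparing volumes and letting $\eta'\downarrow\eta$ completes the proof. ∎

### A.4 Lemma 2

Let $\underline x_i$ be the largest $l_j$ in the subtree rooted at $i$. This defines the least vector satisfying the lower bounds and the precedence constraints. Hence $X(P)\neq\emptyset$ exactly when $\underline x\le u$ and $c\cdot\underline x\le B$.

In that case, linear programming duality for $\max\{a\cdot x:x\in X(P)\}$ shows that a suitable pair $(\alpha,x^0)$ exists. It also shows that $\alpha$ can be any minimizer of $\max_DL_\alpha$ over $\alpha\ge0$, where the subscript displays the dependence of $L$ on $\alpha$. It remains to compute such a pair.

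The maximizers of $L_\alpha$ over $D$ are closed under $\wedge$, so there is a least maximizer. It is a vertex of $D$, and its coordinates therefore belong to $\{l_j,u_j:j\in N\}$. Let $x$ and $x'$ be the least maximizers for $\alpha<\alpha'$. By linearity,

$$L_\alpha(x\wedge x')-L_\alpha(x')=L_\alpha(x)-L_\alpha(x\vee x')\ge0.$$

Since $c\cdot(x\wedge x')\le c\cdot x'$, it follows that $L_{\alpha'}(x\wedge x')\ge L_{\alpha'}(x')$, and hence $x'\le x$. The least maximizers thus form a chain with at most $2n^2$ members. Consequently, $\max_DL_\alpha$ has at most $2n^2$ linear pieces on $\alpha\ge0$.

For fixed $\alpha$, the tree recursion (6) below computes this maximum when it is applied to the node terms $(a_i-\alpha c_i)y$ and the levels $\{l_j,u_j:j\in N\}$. Every finite table entry is the value of a problem of the same form on a subtree, so it also has at most $2n^2$ pieces as a function of $\alpha$. We can therefore run the recursion on explicit piecewise-linear functions and read off a minimizing $\alpha$.

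At this $\alpha$, breaking ties by cost gives a cheapest and a most expensive maximizer. If $\alpha=0$, let $x^0$ be the cheapest one. Otherwise, let $x^0$ be a convex combination of the two that has cost $B$. ∎

### A.5 Lemma 3

The first claim follows from $\alpha(B-c\cdot x)\ge0$. If $\alpha=0$, take $x'=x$.

Otherwise $c\cdot x^0=B$, so $c\cdot x\le B\le c\cdot(x\vee x^0)$. Choose $x'$ on the segment from $x$ to $x\vee x^0$ with $c\cdot x'=B$. Then $x'\in X(P)$. Since $L$ is affine and $x\wedge x^0\in D$,

$$L(x\vee x^0)-L(x)=L(x^0)-L(x\wedge x^0)\ge0.$$

Thus $L(x')\ge L(x)$. Also $x'\ge x$, so $r(x')\ge r(x)$. We conclude that $g(x')=H(x')\ge H(x)$. ∎

### A.6 Lemma 4

Let $\Gamma_0$ contain all of the bounds $l_i$ and $u_i$. For each $i$ and each $j=1,\dots,q$, also include the least $y\in[l_i,u_i]$ with $r_i(y)\ge j\theta/q$, if one exists. Each such point is found by binary search over the pieces of $G_i$.

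Put $d_0=\delta/(3nM)$. Obtain $\Gamma$ by adding to $\Gamma_0$ all nonnegative numbers of the form

$$\gamma-d_0(1+1/q)^j,\qquad \gamma\in\Gamma_0,\quad j=0,1,2,\dots.$$

This set has the stated size.

Let $x^*$ attain $H^*$, and round each of its coordinates down to $\Gamma_0$ to obtain $\check x$. Every $x\in D$ with $x\ge\check x$ satisfies

$$r(x)\ge r(x^*)-n\theta/q\ge r(x^*)-\delta/3.$$

It is therefore enough to find $x\in X(P)\cap\Gamma^n$ with $x\ge\check x$ and $L(x)\ge L(x^*)-\delta/3$.

Let $\tilde x$ be an optimal vertex of the linear program $\max\{L(x):x\in X(P),\ x\ge\check x\}$. By (2),

$$L(\tilde x)\ge L(x^*)\ge L(x^0)-n\theta.$$

The coordinates of $\tilde x$ take at most one value outside $\Gamma_0$. If there were two such values, the two corresponding groups of coordinates could be shifted slightly and independently without violating any bound or precedence constraint. Some nonzero combination of these shifts preserves the cost. It would be feasible in both directions, which is impossible at a vertex.

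If there is no such value, take $x=\tilde x$. Otherwise call it $t$, and let $\gamma<t<\gamma'$ be its neighbors in $\Gamma_0$. For $y\in[\gamma,\gamma']$, obtain $x(y)$ from $\tilde x$ by replacing every occurrence of $t$ with $y$. Then $x(y)\in D$ and $x(y)\ge\check x$, and $x(y)$ satisfies the budget whenever $y\le t$.

The function $L(x(y))$ is affine in $y$, with some slope $\kappa\le\sum_i a_i\le nM$. If $\kappa\le0$, take $x=x(\gamma)$. If $\kappa>0$, observe that

$$\kappa(\gamma'-t)=L(x(\gamma'))-L(\tilde x)\le L(x^0)-L(\tilde x)\le n\theta.$$

Let $y$ be the largest element of $\Gamma$ that does not exceed $t$. Then $y\ge\gamma$, and the points placed below $\gamma'$ ensure that $t-y\le\max\{d_0,(\gamma'-t)/q\}$. Hence

$$L(\tilde x)-L(x(y))=\kappa(t-y)\le\max\{nMd_0,\ n\theta/q\}\le\delta/3,$$

and we take $x=x(y)$. ∎

### A.7 Proposition 3

Apply Lemma 2, and suppose that $X(P)\ne\emptyset$. Up to an additive constant, $H(x)=\sum_ih_i(x_i)$, where $h_i(y)=(a_i-\alpha c_i)y+r_i(y)$. Set $h_i(y)=-\infty$ outside $[l_i,u_i]$. Working from the leaves to the source over the levels in $\Gamma$, compute

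$$U_i(y)=h_i(y)+\sum_{j\in\sigma(i)}\bar U_j(y),\qquad \bar U_i(y)=\max_{y'\in\Gamma,\ y'\le y}U_i(y'). \tag{6}$$

Let $\bar H$ be the maximum of $H$ over $D\cap\Gamma^n$, and use the convention $x_{\pi(1)}=\max\Gamma$. For every $x\in D\cap\Gamma^n$, the recursion telescopes to

$$\bar H-H(x)=\sum_i\big(\bar U_i(x_{\pi(i)})-U_i(x_i)\big).$$

Every term on the right is nonnegative. Put $\zeta=\delta/(3n)$, and define the *score* of $x$ as

$$\operatorname{sc}(x)=\sum_i\Big\lfloor\frac{\bar U_i(x_{\pi(i)})-U_i(x_i)}{\zeta}\Big\rfloor.$$

Then

$$\zeta\operatorname{sc}(x)\le\bar H-H(x)\le\zeta\operatorname{sc}(x)+\delta/3. \tag{7}$$

By (2), the plan of Lemma 4 has score at most $S_{\max}=\lceil(n\theta+\delta)/\zeta\rceil=O(n^2\theta/\delta)$.

A second dynamic program now computes the least cost of each subtree, for each level of its predecessor and each total score in $\{0,\dots,S_{\max}\}$ within the subtree. It enumerates the level of the subtree's root and merges the tables of the successors one at a time. This takes $O(n|\Gamma|^2S_{\max}^2)$ operations.

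Choose a plan $x$ of least score among those of cost at most $B$. By (7) and Lemma 4, $H(x)\ge H^*-\delta$. Lemma 3 converts it into a plan $x'\in X(P)$ with

$$g(x')\ge H^*-\delta\ge\max_{X(P)}g-\delta.$$

The operation count follows from Lemmas 1, 2 and 4. ∎

### A.8 Lemma 5

For $k=0$, properties (i)–(iii) are immediate, and (iv) holds because stage 1 has at most two tiles. Now let $k\ge1$.

(i) Each tile contains one deleted part, so each cell lies in one tile or in two adjacent tiles. If $I$ is a longest of these tiles, the cell lies in $I^+$. This interval satisfies $|I^+|\chi_i(I^+)\le3\cdot2^{-k}$.

(ii) For an interval $J$, let $\psi(J)$ be the sum of those terms of (1) for which $G_i(j/M)$ lies in the interior of $J$. Then

$$\chi_i(J)\le\ln\frac{s_i^+(J)}{s_i^-(J)}\le\psi(J).$$

If $I\ne[0,1]$ is a tile, its dyadic parent $\hat I$ is not accepted. Therefore

$$\frac1{|I|}<2^{k+1}\psi(\hat I^+).$$

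An interval that is not accepted is longer than $2^{-k}$, so these parents have at most $k$ different lengths. Each is the parent of at most two tiles. For a fixed length, a point lies in the interior of at most three of the intervals $\hat I^+$. By (1),

$$\sum_{\text{tiles }I}\frac1{|I|}\le1+2^{k+1}\cdot6k\Lambda\le13k\Lambda2^k.$$

Tile $I$ contributes one gap, of length $|I|/(n+1)$. Since $n+1\le2n$, property (ii) follows.

(iii) Each coordinate $z_i$ is deleted under at most one shift. There are $n$ coordinates and $n+1$ shifts.

(iv) If $I'$ is a dyadic half of $I$, then $(I')^+\subseteq I^+$. Hence both halves of a tile at stage $k$ are accepted at stage $k+1$. Conversely, an interval accepted at stage $k+1$ is accepted at stage $k$. Each tile is therefore the union of at most two tiles of the next stage.

It follows that a cell lies within four consecutive tiles of the next stage. It meets at most four deleted parts, and hence at most five cells. The relevant tiles and their neighbors are found by descending the dyadic tree, to depth at most $k+1$. ∎

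### A.9 Proposition 4

Fix $w$ and an optimal service vector $z^*$. We show by induction that some box of $\mathcal B_k$ contains $z^*$. This is clear for $k=0$.

Suppose that $z^*\in P\in\mathcal B_{k-1}$. The Bound step then gives

$$g(x^k)\ge g^*-\delta_k. \tag{8}$$

By Lemma 5(iii), there is a shift $p$ with cells $C_i\in\mathcal C_i(k,p)$ containing $z_i^*$ for all $i$. On each of the corresponding boxes (3), the Box Procedure returns a plan of value at least $g^*-\delta_k\ge g(x^k)-\delta_k$. These choices survive, so $C_1\times\dots\times C_n$ enters $\mathcal B_k$. This completes the induction, and (8) with $k=T$ proves the first claim.

By (8), every surviving box (3) contains a $2\delta_k$-optimal point. To count these boxes, fix the stage $k$, the label $p'$ of $P$, the new shift $p$ and the depth $i$. Define cell systems $\mathcal C_1,\dots,\mathcal C_n$ as follows. For $j>i$, let $\mathcal C_j=\mathcal C_j(k-1,p')$. For $j\le i$, let $\mathcal C_j$ consist of all nonempty intersections of a cell of $\mathcal C_j(k-1,p')$ with a cell of $\mathcal C_j(k,p)$. These systems do not depend on $w$, and distinct surviving choices $(P,C_1,\dots,C_i)$ give distinct products of their cells.

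Every gap of an intersection system contains an entire gap of one of the two original systems, and different gaps contain different original gaps. Lemma 5(ii) therefore gives

$$R(\mathcal C_j)\le26nT\Lambda\,(2^{k-1}+2^k)=39nT\Lambda2^k.$$

Apply Proposition 2 with $\eta=2\delta_k$. The expected number of these survivors is at most

$$\Big(1+\frac{156\,n\phi\Lambda T}{A}\Big)^n=\Big(1+\frac1n\Big)^n<e.$$

Summing over $p'$, $p$ and $i$ shows that stage $k$ has at most $e\,n(n+1)^2$ survivors in expectation.

Every box in $\mathcal B_k$ also contains a $2\delta_k$-optimal point. Applying Proposition 2 directly to the systems $\mathcal C_j(k,p)$, once for each shift, gives $\mathbb E|\mathcal B_k|\le e(n+1)$.

The Bound step makes $|\mathcal B_{k-1}|$ calls. The Refine step starts $(n+1)|\mathcal B_{k-1}|$ searches. By Lemma 5(iv), the start of a search and each survivor generate at most five further calls. Each stage therefore makes $O(n^3)$ calls in expectation. ∎

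### A.10 Theorem 1

Since $\delta_T\le\epsilon/2$, Proposition 4 and Lemma 1 show that $x^T$ is within $\epsilon$ of optimal for $[KP_F]$, for every $w$.

By Proposition 3, each call to the Box Procedure takes a number of operations bounded by a fixed polynomial in $n$, $m$, $A$ and $\log(M/\delta_T)$. This bound does not depend on $w$, so we may multiply it by the expected number $O(n^3T)$ of calls. Generating the cells adds polynomial work per call by Lemmas 1 and 5(iv). Finally,

$$\log M=O\big(\log(nK/\epsilon)\big),\qquad A=O\big(n^2m\phi\log^2(nK/\epsilon)\big),\qquad \log_2(1/\delta_T)=T+\log_2A.$$

The expected number of operations is therefore polynomial in $n$, $m$, $\phi$ and $\log(K/\epsilon)$. ∎
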